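# Sharp sample sizes for nonparametric inference on heavily loaded, nearly exponential M/G/1 queues based on the departure process with and without marks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much inference for a stationary M/G/1 queue loses when the departure times are observed without their marks, the queue lengths left behind. We consider nonparametric classes in which the idle probability is of order $\varepsilon$ and the service law differs from an exponential law by order $\delta$, both in relative density and in distribution function. As $\varepsilon,\delta\to0$, the transforms of the system size and of the waiting time can be estimated uniformly consistently from $n$ marked departures if and only if $n\gg\varepsilon^{-2}$. Without marks this is possible if and only if $n\gg\varepsilon^{-2}+\delta^{-2}\varepsilon^{-3/2}$. The marks therefore change the order of the required sample size exactly when $\delta\ll\varepsilon^{1/4}$. The lower bound is non-asymptotic, holds for every procedure, and follows from a quantitative form of Burke's theorem. The exponent $3/2$ comes from the fork-join queue.

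## 1 Introduction

In many service systems it is easy to record when customers leave and much harder to count those who remain. It is therefore natural to ask what the output alone says about congestion. Statistical inference for queues is surveyed by Asanjarani et al. (2021), and most methods use some view of the interior of the system. Larson (1990) uses the starting times of services, while Ravner (2023) and Jacobovic and Kobzantsev (2026) estimate the M/G/1 service distribution from sampled workloads. Our starting point is the paper of von Rohrscheidt and Wichelhaus (2017), who treat the queue as a black box. They observe the departure times marked by the queue lengths, and study the consistency of Bayesian estimators for, among others, the transforms of the system size and the waiting time. Their reason for adding the marks is that the stationary output would be Poisson and hence uninformative. This is true for exponential service (Burke, 1956), but for any other service density the output is not even a renewal process (Disney et al., 1973). The problem of recovering the system from its output goes back to Kovalenko (1965); see also Daley (1976). One may thus hope to improve on that paper by discarding the marks, with difficulties to be expected near the exponential law. Abraham et al. (2023) analyse a comparable degeneration for two-state hidden Markov models with a spectral gap. We know of no corresponding sample size bounds for the queue, whose hidden chain has infinitely many states and mixes slowly in heavy traffic.

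We determine how far the marks can be dispensed with when the idle probability $1-\rho$ is of order $\varepsilon\to0$ and the service law is at distance of order $\delta\to0$ from the exponential, in the sense of (2.1) below. With marks, the threshold for uniformly consistent estimation is $\varepsilon^{-2}$ departures. Theorem 4.5 shows that without marks it is

$$n^*=\varepsilon^{-2}+\delta^{-2}\varepsilon^{-3/2}.$$

Any fixed number of consecutive interdeparture times is within $O(\varepsilon\delta)$ of being independent, which would suggest the larger threshold $\delta^{-2}\varepsilon^{-2}$. We gain a factor $\varepsilon^{1/2}$ by feeding the departures, in reverse order, into an artificial queue. Two explicit queues show that no procedure gains more.

Both bounds reduce to counting how often two queues with a common input are nearly empty at the same time. For two M/M/1 queues with common arrivals and equal load, Flatto and Hahn (1984) found that both are empty with probability $(1-\rho)^{3/2}$. This explains our exponent. We need a version that survives perturbation, and obtain it from the harmonic function of Varadhan and Williams (1985) by Lyapunov arguments in the manner of Aspandiiarov et al. (1996). Bounding a likelihood ratio through the meetings of two hidden chains is an idea familiar from Harris and Keane (1997).

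Section 2 specifies the model and the two observation schemes. Section 3 studies the time-reversed embedded chain and proves the quantitative Burke theorem. Section 4 contains the estimator, its consistency and the matching lower bounds.

## 2 The queueing model and the observation schemes

Consider a FIFO M/G/1 queue with arrival rate $\lambda$ and traffic intensity $\rho<1$. Let $T_0<T_1<\dots$ be the departure times, $D_i=T_i-T_{i-1}$, and $N_i$ the number of customers left behind at $T_i$. We assume that $N_0$ has the stationary law $(\pi_j)$. The data are either

$$\text{(M)}\quad N_0,\dots,N_n,\ D_1,\dots,D_n,\qquad\text{or}\qquad\text{(U)}\quad D_1,\dots,D_n .$$

The statistician does not know $\lambda$, but in calculations we choose the time unit so that $\lambda=1$. Let $f$ be the service density in this unit and put $\mu=1/\rho$. Fix $\kappa\in(0,1/8]$. The class $\mathcal C(\varepsilon,\delta)$ consists of all queues with $\varepsilon\le1-\rho\le2\varepsilon$ and

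$$f(x)=\mu e^{-\mu x}(1+\delta\gamma(x)),\qquad|\gamma|\le1,\qquad\sup_v\Big|\int_0^v\gamma(x)\mu e^{-\mu x}dx\Big|\ge\kappa. \tag{2.1}$$

The last condition says that the Kolmogorov distance from the exponential law with the same mean is at least $\kappa\delta$. No smoothness is assumed. Since $f$ has mass $1$ and mean $\rho$, the function $\gamma$ is orthogonal to $e^{-\mu x}$ and $xe^{-\mu x}$.

Throughout, $\varepsilon$ and $\delta$ are below a small absolute constant, and $c,C$ are positive constants that may change from line to line. We write

$$\tau=(1-\rho)/\varepsilon\in[1,2],\qquad\alpha=2^{-3/4},\qquad p_m(x)=e^{-x}x^m/m!.$$

We use the following standard facts (Asmussen, 2003). Let $g$ be the Laplace transform of $f$. Then $N_i=(N_{i-1}-1)^++A_i$, where the $A_i$ are i.i.d. with generating function $a(z)=g(1-z)$. We have $\pi_0=1-\rho$. The generating function $\pi(z)$ of the system size and the Laplace–Stieltjes transform $w$ of the waiting time satisfy

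$$\Pi(z):=\frac{\pi(z)}{\pi_0}=\frac{(1-z)a(z)}{a(z)-z},\qquad w(s)=\frac{\pi(1-s)}{a(1-s)}\quad(0\le s\le1). \tag{2.2}$$

An interdeparture time is a service time, preceded with probability $1-\rho$ by an idle period. Its density $d$ therefore has transform $g(s)(1+\rho s)/(1+s)$ and mean $1$.

**Lemma 2.1.** *There is $\nu=\mu+O(\varepsilon\delta)$ with $a(\nu)=\nu$ such that*

$$\tilde\pi_j:=\nu^j\pi_j/\pi_0=\tilde\pi_\infty+O(\delta\alpha^j),\qquad\tilde\pi_\infty=1+O(\delta).$$

*Moreover, $\pi(1-s)$ for $s\in[0,1]$ and $w(s)$ for $s\ge0$ both equal $\tau\varepsilon/(\tau\varepsilon+s)+O(\varepsilon+\delta)$, uniformly in $s$.*

*Proof.* Put $s=1-z$. On $|z|\le7/4$ the function $a(z)-(1+\rho s)^{-1}$ is analytic and $O(\delta)$, with a double zero at $z=1$. Hence, for an analytic $\psi$ with $|\psi|\le C$,

$$a(z)=\frac{1+\delta s^2\psi(z)}{1+\rho s},\qquad\Pi(z)=\frac{1+\delta s^2\psi(z)}{1-\rho z+\delta s\psi(z)}. \tag{2.3}$$

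By Rouché's theorem the last denominator has exactly one zero $\nu$ in the disc. It is real, it solves $a(\nu)=\nu$, and $|1-\rho\nu|\le C\delta|1-\nu|$ gives $\nu=\mu+O(\varepsilon\delta)$.

Move the Cauchy integral for $\pi_j/\pi_0$ to the circle $|z|=7/4$. There $\Pi=(1-\rho z)^{-1}+O(\delta)$, and the first term contributes zero. Thus $\pi_j/\pi_0=\tilde\pi_\infty\nu^{-j}+O(\delta(4/7)^j)$ for a constant $\tilde\pi_\infty$, and $j=0$ shows that $\tilde\pi_\infty=1+O(\delta)$. Also $4\nu/7\le\alpha$. The last assertion follows from (2.2) and (2.3) for $s\le1$, and from the monotonicity of $w$ for $s>1$. ∎

Estimating the two transforms thus amounts to estimating $\tau$, together with the time unit in the case of $w$.

**Lemma 2.2.** *If $n\ge\varepsilon^{-2}$, then for every summable $\phi$,*

$$\mathbb E\Big|\sum_{i<n}\phi(N_i)-n\sum_j\pi_j\phi(j)\Big|\le C\sqrt n\sum_j|\phi(j)|.$$

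*Proof.* It suffices to take $\phi=1_{\{j\}}$. Let $u(i)$ be the expected sum of $\phi-\pi_j$ along the chain started at $i$, before it reaches $0$. Then $u(i)-\mathbb E_iu(N_1)=\phi(i)-\pi_j$. For $i=0$ this is the cycle formula for $\pi_j$.

A descent from $i+1$ to $i$ takes $1/(1-\rho)$ steps on average. It visits $j$ only if $j>i$, and then at most $1+\pi_{j-i}/\pi_0\le C$ times on average. As $\pi_j\le C\varepsilon$, we get $|u(i+1)-u(i)|\le C$. The centred sum is therefore a martingale of variance at most $Cn$, plus $u(N_0)-u(N_n)$. Finally $\mathbb EN_0\le C/\varepsilon$. ∎

**Example 1.** Let $\lambda=1$ and $e_\rho(x)=\mu e^{-\mu x}1_{\{x\ge0\}}$. For $\rho=1-\varepsilon$ and $\rho=1-2\varepsilon$ put

$$f_\rho(x)=e_\rho(x)+\tfrac\delta5\big[e_\rho(x)-2e_\rho(x-1)+e_\rho(x-2)\big].$$

The transform is $\big(1+\frac\delta5(1-e^{-s})^2\big)/(1+\rho s)$, so the mass is $1$ and the mean is $\rho$. The function $5\gamma$ takes the values $1$, $1-2e^\mu$ and $(e^\mu-1)^2$, so $|\gamma|\le1$. The choice $v=1$ verifies the last condition of (2.1). Both queues belong to $\mathcal C(\varepsilon,\delta)$, and they have the same interdeparture density $d$. One has $\tau=1$ and the other $\tau=2$.

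## 3 The structure of the unmarked output

### 3.1 The law of the reversed embedded chain

Put $J_i=N_{n-i}$ and $X_i=D_{n+1-i}$. By stationarity and the Markov property, the law of $(J_{i+1},X_{i+1})$ given the earlier reversed variables depends only on $J_i$. Let $d_j$ be the density of $X_1$ given $J_0=j$.

Since $a(\nu)=\nu$, the function $q(x)=\nu^{-1}e^{(\nu-1)x}f(x)$ is a probability density. We write $Q$ for its law and its distribution function, and $\mathbb E_Q$ for expectation when the $X_i$ are i.i.d. with law $Q$. Note that

$$\tilde q(x):=e^xq(x)=\frac\mu\nu e^{(\nu-\mu)x}(1+\delta\gamma(x)). \tag{3.1}$$

**Lemma 3.1.** *Given $J_0=j$, one can write $J_1=(j+1-m)^+$, where $(m,X_1)$ has density*

$$q(x)\,p_m(\nu x)\,(1+\varphi_j(m,x)),\qquad|\varphi_j(m,x)|\le C\delta\,\alpha^{(j-m)^+}e^{C\varepsilon x}.$$

*Furthermore,*

$$\|d_j/q-1\|_{L^2(Q)}\le C\delta(3/4)^j,\qquad\|d/q-1\|_{L^2(Q)}\le C\varepsilon\delta. \tag{3.2}$$

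*Proof.* For $m\le j$, the reversed transition to $j+1-m$ has density

$$\frac{\pi_{j+1-m}}{\pi_j}f(x)p_m(x)=\frac{\tilde\pi_{j+1-m}}{\tilde\pi_j}q(x)p_m(\nu x),$$

and Lemma 2.1 applies. The transition to $0$ has density

$$\frac{\pi_0}{\pi_j}\int_0^xe^{-(x-y)}f(y)p_j(y)\,dy=\frac{q(x)}{\tilde\pi_j}\int_0^x\frac{\tilde q(y)}{\tilde q(x)}\,\nu p_j(\nu y)\,dy.$$

By (3.1), $\tilde q(y)/\tilde q(x)=1+O(\delta e^{C\varepsilon x})$ for $y\le x$. Also $\int_0^x\nu p_j(\nu y)dy=\sum_{m>j}p_m(\nu x)$. Distributing this density over $m>j$ in proportion to $p_m(\nu x)$ gives the representation.

Using $\alpha^{(j-m)^+}\le(3/4)^{j-m}$ and summing over $m$, we get $|d_j/q-1|\le C\delta(3/4)^je^{x/3+C\varepsilon x}$. This proves the first bound in (3.2). The second follows from $d=\sum\pi_jd_j$. ∎

For $|\phi(x)|\le1+x$, the variables $\phi(X_i)-\int\phi\,d_{J_{i-1}}$ are martingale differences with bounded variance. Applying Lemma 2.2 to $j\mapsto\int\phi\,(d_j-q)$ gives

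$$\mathbb E\Big|\frac1n\sum_{i\le n}\phi(X_i)-\int\phi(x)d(x)\,dx\Big|\le Cn^{-1/2}\qquad(n\ge\varepsilon^{-2}). \tag{3.3}$$

### 3.2 Two queues with a common input

We consider Markov chains on $\mathbb N_0^2$ of the form

$$Y_{i+1}=(Y_i+\xi_{i+1})^+,\qquad\xi_{i+1}=(1-m,\,1-m'),$$

where the positive part is taken coordinatewise and, given the past, $(m,m')$ has a law $\Lambda_{Y_i}$. The *reference chain* $Y^*$ uses in every state the law

$$\Lambda^*(m,m')=\int_0^\infty e^{-x}p_m(x)p_{m'}(x)\,dx.$$

It is the critically loaded fork-join queue seen just before arrivals, and it is irreducible. Under $\Lambda^*$ we have $\mathbb P(m\ge l)=2^{-l}$, and $\xi$ is centred with variances $2$ and covariance $1$. Stars will indicate quantities belonging to this chain.

We use the $\ell^1$ norm. For $y=(j,k)$ put

$$r=1+|y|,\qquad b=2^{-j}+2^{-k},\qquad W_\beta=r^{\beta-1}(r^{-1}+b),\qquad I=(3/4)^{|y|}.$$

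Let $R\ge1$ be an integer and $t=R^2$. Call the chain *$(R,\theta)$-admissible* if for all $y$

$$\sum_{m,m'}(\alpha^{-m}+\alpha^{-m'})\,|\Lambda_y(m,m')-\Lambda^*(m,m')|\le\theta R^{-1/4}, \tag{A1}$$

$$|\mathbb E_y\xi_1|\le\theta\big(R^{-1}+R^{-1/4}b(y)^{3/4}\big). \tag{A2}$$

In this subsection all chains are $(R,\theta)$-admissible with $\theta\le\theta_0$, a small absolute constant. We repeatedly use $x^{-1/4}b^{3/4}\le x^{-1}+b$.

The reflection term $\eta_1=Y_1-y-\xi_1$ equals $((m-j-1)^+,(m'-k-1)^+)$. Since $(m-j-1)^+\le C\alpha^{j-m}$, condition (A1) gives

$$\mathbb E_y\eta_1=(2^{-j-1},2^{-k-1})+O(\theta R^{-1/4}b^{3/4}). \tag{3.4}$$

**Lemma 3.2.** *For every starting point,*

$$\mathbb E\sum_{i<t}b(Y_i)\le CR,\qquad\mathbb E\max_{i\le t}|Y_i-Y_0|^2\le CR^2.$$

*The chain can be coupled with a reference chain with the same starting point so that $\mathbb E|Y_t-Y_t^*|\le C\sqrt\theta\,R$.*

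*Proof.* Let $\Xi_i=\xi_1+\dots+\xi_i$, $\bar\Xi=\max_{i\le t}|\Xi_i|$ and $\Sigma=\sum_{i<t}b(Y_i)$. Coordinatewise,

$$\eta_1+\dots+\eta_i=\max_{l\le i}(-Y_0-\Xi_l)^+. \tag{3.5}$$

Doob's inequality and (A2) give $\|\bar\Xi\|_p\le CR+C\theta\|\Sigma\|_p$ for $p=1,2$. By (3.4) and (3.5), $\frac12\mathbb E\Sigma\le2\mathbb E\bar\Xi+C\theta(R+\mathbb E\Sigma)$. Hence $\mathbb E\Sigma\le CR$ for small $\theta_0$. As this holds for every start, the Markov property gives $\mathbb E\Sigma^2\le CR^2$, and the second bound follows.

At each step couple $\xi_i$ maximally with $\xi_i^*$. Their difference has conditional second moment at most $C\theta$ by (A1), and its conditional mean is bounded by (A2). Thus $\mathbb E\max_{i\le t}|\Xi_i-\Xi_i^*|\le C\sqrt\theta R$, and (3.5) finishes the proof. ∎

Write $U_y(y')=\sum_{i<t}\mathbb P_y(Y_i=y')$ and $U_yF=\sum_{y'}U_y(y')F(y')$. With $\Delta F(y)=\mathbb E_yF(Y_1)-F(y)$, Dynkin's formula reads $U_y\Delta F=\mathbb E_yF(Y_t)-F(y)$. The next result says that only $O(t^{1/4})$ of the first $t$ steps are spent near the corner.

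**Proposition 3.3.** *For all $y$,*

$$U_yW_{1/4}\le CR^{1/2},\qquad U_yW_{3/4}\le CR^{3/4},\qquad U_yI\le CR^{1/2}\min\{1,R^2/|y|^2\}.$$

*Proof.* *Step 1: expansion of the drift.* Let $\mathcal A=\partial_1^2+\partial_1\partial_2+\partial_2^2$. Let $F$ be homogeneous of degree $\beta\in\{\frac14,\frac12,\frac34\}$ and smooth on the closed quadrant minus the origin. It is then $\beta$-Hölder. We claim that for $y\ne0$

$$\Delta F=\mathcal AF+2^{-j-1}\partial_1F(0,|y|)+2^{-k-1}\partial_2F(|y|,0)+O\big(r^{-3/4}W_\beta+\theta\mathcal E_\beta\big), \tag{3.6}$$

where $\mathcal E_\beta=r^{\beta-1}(R^{-1}+R^{-1/4}b^{3/4}+R^{-1/4}r^{-1})$.

To see this, expand $F$ to second order. The step $\xi_1+\eta_1$ has uniformly exponential tails, so steps longer than $|y|/2$ and the third-order remainder contribute $O(r^{\beta-3})$. The mean of the step is given by (A2) and (3.4). Its second moments differ from those of $\xi_1^*$ by $O(\theta R^{-1/4}+b^{3/4})$. Moving the argument of $\partial_1F$ from $y$ to $(0,|y|)$ costs $O(j2^{-j}r^{\beta-2})$, and likewise for $\partial_2F$. Finally, both $r^{\beta-3}$ and $r^{\beta-2}b^{3/4}$ are at most $r^{-3/4}W_\beta$. This proves (3.6).

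Distinguishing $r\le R$ from $r>R$, we also find

$$\mathcal E_\beta\le C(W_\beta+R^{\beta-2}),\qquad\mathcal E_{1/2}\le C(R^{-1/4}W_{3/4}+R^{-3/2}).$$

*Step 2: test functions.* Let

$$h(j,k)=\operatorname{Re}\big(je^{\mathrm i\pi/3}+ke^{-\mathrm i\pi/3}\big)^{1/2}.$$

Then $h\asymp|y|^{1/2}$, and $\mathcal Ah=0$ because $e^{2\mathrm i\pi/3}+1+e^{-2\mathrm i\pi/3}=0$. Direct differentiation gives $\partial_1h(0,k)=\partial_2h(j,0)=0$. Hence

$$|\Delta h|\le Cr^{-1/2}W_{1/4}+C\theta\big(R^{-1/4}W_{3/4}+R^{-3/2}\big). \tag{3.7}$$

For $\beta\in\{\frac14,\frac34\}$ let $F_\beta=|y|^\beta+M(2\beta-1)h^{2\beta}$. We have

$$\mathcal Ah^{2\beta}=2\beta(2\beta-1)h^{2\beta-2}\big[(\partial_1h)^2+\partial_1h\,\partial_2h+(\partial_2h)^2\big],$$

and $\nabla h\ne0$ by Euler's identity. So $\mathcal AF_\beta\ge r^{\beta-2}$ for a large constant $M$. Both boundary derivatives of $F_\beta$ in (3.6) equal $\beta|y|^{\beta-1}$. For small $\theta_0$ and some constant $r_0$, it follows that

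$$\Delta F_\beta\ge cW_\beta-C1_{\{r\le r_0\}}-CR^{\beta-2}. \tag{3.8}$$

*Step 3: summation.* Dynkin's formula for $F_{3/4}$ and Lemma 3.2 give

$$U_yW_{3/4}\le CR^{3/4}+CU_yW_{1/4}. \tag{3.9}$$

The function $\Phi=h+F_{1/4}$ tends to infinity with $|y|$. By (3.7) and (3.8), there is a constant $M'$ such that outside the finite set $\{\Phi\le M'\}$,

$$\Delta(\Phi\vee M')\ge\Delta\Phi\ge cW_{1/4}-C\theta R^{-1/4}W_{3/4}-CR^{-3/2}.$$

On that set, $\Delta(\Phi\vee M')\ge0$. Dynkin's formula and Lemma 3.2 now yield

$$U_y\big(W_{1/4}1_{\{\Phi>M'\}}\big)\le CR^{1/2}+C\theta R^{-1/4}U_yW_{3/4}.$$

The step $(1,1)$ has probability at least $1/4$, so $U_y(y')\le1+4U_y(y'+(1,1))$. Iterating this a bounded number of times removes the indicator at the cost of larger constants. Inserting (3.9), we obtain $U_yW_{1/4}\le CR^{1/2}+C\theta U_yW_{1/4}$. This proves the first two bounds.

For the third, note that $I\le CW_{1/4}$ and suppose $|y|\ge R$. Until the chain has moved by $|y|/2$, the sum of $I$ is at most $R^2(3/4)^{|y|/2}\le CR^2/|y|^2$. By Lemma 3.2 it moves that far with probability at most $CR^2/|y|^2$. Apply the first bound from that moment on. ∎

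**Proposition 3.4.** *The reference chain has an invariant measure $\sigma$ with $\sigma(0,0)=1$ and $\sigma\le Cr^{7/4}$, and the matrix $(\sigma(j,k))$ is symmetric and positive semidefinite. As $R\to\infty$ and $\theta\to0$, for each fixed $y'$,*

$$\sup_y\big|U_y(y')-\sigma(y')U_y^*(0,0)\big|=o(R^{1/2}), \tag{3.10}$$

*uniformly over admissible chains. For large $R$,*

$$H_R:=\sum_jU^*_{(j,0)}(0,0)\asymp R^{3/2}.$$

*Proof.* Take any sequence of chains and starting points $y$ with $R\to\infty$ and $\theta\to0$. By Proposition 3.3, along a subsequence $R^{-1/2}U_y$ converges pointwise to a measure $u$ with $\sum uW_{1/4}\le C$. If $P$ denotes the transition matrix, then $U_yP\le U_y+1$ pointwise. Fatou's lemma gives $uP^*\le u$.

By (3.7) and Proposition 3.3, the states with $r>L$ contribute at most $C(L^{-1/2}+\theta)$ to $R^{-1/2}U_y|\Delta h|$. Dynkin's formula, the coupling of Lemma 3.2 and the Hölder continuity of $h$ therefore give

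$$\sum_{y'}u(y')\Delta^*h(y')=\lim R^{-1/2}\big(\mathbb E_yh(Y_t^*)-h(y)\big). \tag{3.11}$$

First apply this to the reference chain with $|y|\le c_0R$, where $c_0$ is small. Since $Y_t^*\ge\Xi_t^*$ coordinatewise, the central limit theorem shows that the right side is at least $c$. Thus $u\ne0$, the expected number of visits to some state is unbounded, and the reference chain is recurrent.

For an irreducible recurrent chain, every nonnegative solution of $uP^*\le u$ is a multiple of the unique invariant measure (Seneta, 1981, Chapter 5). Hence every limit has the form $u=u(0,0)\sigma$. The case just considered shows that $\sigma\le Cr^{7/4}$, that $\sum\sigma\Delta^*h>0$, and that $U_y^*(0,0)\ge cR^{1/2}$ for $|y|\le c_0R$ and large $R$. With Proposition 3.3, this gives the order of $H_R$.

In general, (3.11) now determines $u(0,0)$. Its right side is unchanged if the given chains are replaced by the reference chain, which proves (3.10).

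Finally, start $Y^*$ at the origin. Given the exponential variables in the definition of $\Lambda^*$, its two coordinates are i.i.d. So $U^*_{(0,0)}$ is symmetric and positive semidefinite, and these properties pass to $\sigma$. ∎

### 3.3 A quantitative form of Burke's theorem

Let $|\chi-1|\le\varepsilon$. The *artificial queue* driven by $\chi X_1,\chi X_2,\dots$ is

$$K_0=0,\qquad K_i=(K_{i-1}+1-m_i')^+,$$

where, given the true queue, the $m_i'$ are independent Poisson variables with means $\chi X_i$. Put $V(j,k)=\int(d_j-q)(d_k-q)/q$, so that $|V|\le C\delta^2I$ by (3.2). We need three choices of $\Lambda_{(j,k)}(m,m')$:

$$\begin{aligned}
\text{(a)}\quad&\frac1{1+V(j,k)}\int q(x)p_m(\nu x)p_{m'}(\nu x)(1+\varphi_j(m,x))(1+\varphi_k(m',x))\,dx,\\
\text{(b)}\quad&\int q(x)p_m(\nu x)p_{m'}(\chi x)(1+\varphi_j(m,x))\,dx,\\
\text{(c)}\quad&\int q(x)p_m(\chi x)p_{m'}(\chi x)\,dx.
\end{aligned}$$

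All three are probability laws. Chain (b) is the pair $(J_i,K_i)$. Chain (c) describes two artificial queues with a common i.i.d. input.

**Lemma 3.5.** *For every $R$, these chains are $(R,\theta)$-admissible with $\theta=C(\varepsilon R+\delta R^{1/4})$.*

*Proof.* First omit $V$ and the factors $1+\varphi$. By (3.1), $q=e^{-x}(1+O(\delta e^{C\varepsilon x}))$. Also $\nu,\chi=1+O(\varepsilon)$, $p_m'=p_{m-1}-p_m$, and $\sum_m\alpha^{-m}p_m(x)\le e^{0.7x}$. So the sum in (A1) is $O(\varepsilon+\delta)$. The mean of $\xi$ is $O(\varepsilon)$, because $q$ is an $O(\varepsilon)$ exponential tilt of $f$, whose mean is $\rho$.

Now restore the omitted factors. By Lemma 3.1 and $\alpha^{(j-m)^+}\le1$, the sum in (A1) changes by $O(\delta)$. Using $\alpha^{(j-m)^+}\le\alpha^{j-m}$ instead, the mass and the first moments of the integrals change by $O(\delta\alpha^j+\delta\alpha^k)=O(\delta b^{3/4})$. ∎

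Let $L_{j,\ell}$ be the density of $(X_1,\dots,X_\ell)$ given $J_0=j$, relative to $Q^{\otimes\ell}$. For exponential service, Burke's theorem says that $L_{j,\ell}=1$.

**Theorem 3.6.** *There is $c>0$ such that, for every queue in $\mathcal C(\varepsilon,\delta)$ and all positive integers $R,\ell$ with $\varepsilon R+\delta R^{1/4}\le c$ and $\delta^2\ell R^{-3/2}\le c$,*

$$\sup_j\mathbb E_Q(L_{j,\ell}-1)^2\le C\delta^2\big(R^{1/2}+\ell R^{-3/2}\big).$$

*Proof.* By Lemma 3.1,

$$L_{j,\ell}(x_1,\dots,x_\ell)=\sum_mp_m(\nu x_1)(1+\varphi_j(m,x_1))\,L_{(j+1-m)^+,\ell-1}(x_2,\dots,x_\ell).$$

Induction gives, for chain (a),

$$\mathbb E_Q[L_{j,\ell}L_{k,\ell}]=\mathbb E_{(j,k)}\prod_{i<\ell}(1+V(Y_i)).$$

Applying Proposition 3.3 to successive stretches of length $R^2$,

$$\bar V:=\sup_y\mathbb E_y\sum_{i<\ell}|V(Y_i)|\le C\delta^2R^{1/2}\lceil\ell/R^2\rceil\le\tfrac12.$$

Expand the product, as in the lemma of Khas'minskii (1959). By the Markov property, the terms with $p$ factors $V$ contribute at most $\bar V^p$. Hence $\mathbb E_QL_{j,\ell}^2\le1+2\bar V$, while $\mathbb E_QL_{j,\ell}=1$. ∎

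## 4 Inference

### 4.1 An estimator based on the departure times

In this and the next subsection, $\varepsilon=\varepsilon_n\to0$, $\delta=\delta_n\to0$ and $n/n^*\to\infty$. Then $n\varepsilon^2\delta^2\min\{\varepsilon^{-1},\delta^{-4}\}^{1/2}\to\infty$. We can therefore choose integers $R\to\infty$ with

$$\varepsilon R+\delta R^{1/4}\to0,\qquad n\varepsilon^2\delta^2R^{1/2}\to\infty. \tag{4.1}$$

In particular $t=R^2=o(n)$.

Let $\hat\lambda$ be $n/(D_1+\dots+D_n)$ with its logarithm rounded to a multiple of $n^{-1/2}$. This rounding is Le Cam's discretization device. Put $\hat X_i=\hat\lambda D_{n+1-i}$, and let $\hat F$ be the empirical distribution function of the $\hat X_i$. Let $\omega_{l,i}(k)$ be the probability, given the data, that the artificial queue driven by $\hat X_{l+1},\hat X_{l+2},\dots$ is in state $k$ after $i$ steps. Our statistics are $\hat F(v)$ and

$$\hat Z(k,v)=\frac1{n-t}\sum_{l=0}^{n-t-1}\ \sum_{i=0}^{t-1}\omega_{l,i}(k)\big(1_{\{\hat X_{l+i+1}\le v\}}-\hat F(v)\big).$$

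To describe their limits, let $\Gamma$ be the set of all $\gamma$ with $|\gamma|\le1$ that are orthogonal to $e^{-x}$ and $xe^{-x}$ and satisfy $\sup_v|\int_0^v\gamma e^{-x}dx|\ge\kappa$. On the unit ball of $L^\infty$, weak-\* convergence implies uniform convergence of these primitives. Thus $\Gamma$ is weak-\* compact and metrizable. For the same reason, every sequence of queues in $\mathcal C(\varepsilon_n,\delta_n)$ has a subsequence along which

$$(\tau_n,\gamma_n)\to(\tau,\gamma)\in[1,2]\times\Gamma. \tag{4.2}$$

For $\gamma\in\Gamma$ put $\hat\gamma(s)=\int_0^\infty e^{-(1+s)x}\gamma(x)dx$. With $s=1-z$, define $B_j(v,\gamma)$ by

$$\sum_jB_j(v,\gamma)z^j=\int_0^ve^{-x}\Big[\int_0^x(\gamma(y)-\gamma(x))e^{-sy}dy-\frac{(1+s)^2}{s^3}(e^{-sx}-z)\hat\gamma(s)\Big]dx. \tag{4.3}$$

The right side is analytic in $|z|<2$, because $\hat\gamma$ has a double zero at $s=0$ and $e^{-sx}-z$ vanishes there. Cauchy's formula on $|z|=4/3$ shows that $B_j$ is continuous in $\gamma$ and that $|B_j|\le C_v(3/4)^j$. Hence the map

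$$\Psi(\tau,\gamma)=\Big(\int_0^v\gamma e^{-x}dx,\ \ \tau\sum_j\sigma(j,k)B_j(v,\gamma)\Big)_{k\in\mathbb N_0,\ v\in\mathbb Q_+}$$

is continuous for the product topology. Its empirical counterpart is

$$\hat\Psi=\Big(\frac{\hat F(v)-1+e^{-v}}\delta,\ \ \frac{\hat Z(k,v)}{\varepsilon\delta H_R}\Big)_{k,v}.$$

Fix a metric for the product topology and a dense sequence in $[1,2]\times\Gamma$. Select the first point of this sequence whose image under $\Psi$ minimizes the distance to $\hat\Psi$ up to $1/n$. The estimator $\hat\tau$ is its first coordinate.

### 4.2 Uniform consistency

**Lemma 4.1.** *The map $\Psi$ is injective.*

*Proof.* The first components determine $\gamma$. It remains to find $k,v$ with $\sum_j\sigma(j,k)B_j(v,\gamma)\ne0$. Divide (4.3) by $v$ and let $v\downarrow0$. The limit is $-(1+s)^2s^{-2}\hat\gamma(s)$, which is not identically zero since $\gamma\ne0$. So $(B_j(v,\gamma))_j\ne0$ for some rational $v$.

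It now suffices to show that $\mathcal Q(u)=\sum\sigma(j,k)u_ju_k$ is strictly positive definite on the Banach space with norm $\sup_j(4/3)^j|u_j|$. By Proposition 3.4 the form is continuous and semidefinite, so its zeros form a closed subspace $\mathcal Z$.

Define bounded operators by $(S_+u)_j=u_{j+1}$ and $(S_-u)_j=u_{(j-1)^+}$. Invariance of $\sigma$ gives

$$\mathcal Q(u)=\int_0^\infty e^{-x}\,\mathcal Q\Big(\sum_mp_m(x)S_+S_-^mu\Big)dx.$$

If $u\in\mathcal Z$, the inner sum lies in $\mathcal Z$ for every $x$, and hence so does each $S_+S_-^mu$. The cases $m=0$ and $m=2$ show that $\mathcal Z$ is invariant under $S_+$ and $S_-$. Therefore $S_-S_+u-u=(u_1-u_0)1_{\{0\}}$ lies in $\mathcal Z$, and $\sigma(0,0)=1$ forces $u_1=u_0$. Applying this to every $S_+^lu$ shows that $u$ is constant, hence zero. ∎

**Lemma 4.2.** *Suppose that (4.2) holds and $v_n\to v$. Then $\beta_j:=\int_0^{v_n}(d_j-q)$ satisfies $|\beta_j|\le C\delta(3/4)^j$ and $\beta_j/\delta\to B_j(v,\gamma)$.*

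*Proof.* The bound follows from (3.2). Fix $z\in(0,1)$ and put $s=1-z$. Computing the joint law of $(N_1,D_1)$ forwards in time gives

$$\sum_j\frac{\pi_j}{\pi_0}z^j(d_j-q)(x)=f(x)e^{-sx}\frac{\Pi(z)-1}z+e^{-x}\int_0^xf(y)e^{zy}dy-q(x)\Pi(z).$$

The right side vanishes if $(f,q,\Pi)$ is replaced by $(\mu e^{-\mu x},e^{-x},(1-\rho z)^{-1})$. After division by $\delta$, the deviations of $f$ and $q$ from these values are both $\gamma_ne^{-x}+o(1)$, locally uniformly. By (2.2), the deviation of $\Pi(z)$ divided by $\delta$ tends to $-z(1+s)^2s^{-3}\hat\gamma(s)$, and $\Pi(z)\to1/s$.

Integrating over $[0,v_n]$ and dividing by $\delta$, we obtain the right side of (4.3) in the limit. The power series on the left have bounded coefficients and converge for all $z\in(0,1)$, so their coefficients converge. Finally $\pi_j/\pi_0\to1$. ∎

**Theorem 4.3.** *If $\varepsilon,\delta\to0$ and $n/n^*\to\infty$, then $\hat\tau-\tau\to0$ in probability, uniformly over $\mathcal C(\varepsilon,\delta)$.*

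*Proof.* It suffices to consider sequences satisfying (4.2). Since $\Psi$ is a continuous injection of a compact space, we only need to show that $\hat\Psi\to\Psi(\tau,\gamma)$ in probability, coordinate by coordinate. Fix $k$ and $v$; constants may now depend on them.

*Step 1: scale and centring.* We have $\hat X_i=\chi X_i$ with $\chi=\hat\lambda/\lambda$, and $\chi=1+O_P(n^{-1/2})$ by (3.3). On the event $|\log\chi|\le Ln^{-1/2}$, the rounding leaves at most $2L+1$ deterministic values for $\chi$. By a union bound, we may therefore treat $\chi$ as a deterministic sequence $1+O(n^{-1/2})=1+o(\varepsilon)$. By Lemma 3.5 and (4.1), the three chains are then admissible with $\theta\to0$.

Put $v_n=v/\chi$. By (3.2) and (3.3),

$$\hat F(v)=Q(v_n)+O_P(n^{-1/2}+\varepsilon\delta).$$

Since $n^{-1/2}=o(\delta)$, formula (3.1) gives the convergence of the first component of $\hat\Psi$.

Lemma 3.2 for chain (b) gives $\mathbb E\sum_i\omega_{l,i}(k)\le CR$. Replacing $\hat F(v)$ by $Q(v_n)$ thus changes $\hat Z$ by $O_P(R(n^{-1/2}+\varepsilon\delta))=o_P(\varepsilon\delta R^{3/2})$. It remains to study the average over $l$ of

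$$Z_l=\sum_{i<t}\omega_{l,i}(k)\big(1_{\{X_{l+i+1}\le v_n\}}-Q(v_n)\big).$$

*Step 2: the mean.* Given the $X_i$, the artificial queue is independent of the marks. Hence, with $U$ referring to chain (b),

$$\bar Z(i):=\mathbb E[Z_0\mid J_0=i]=\sum_jU_{(i,0)}(j,k)\,\beta_j.$$

Proposition 3.3 gives

$$|\bar Z(i)|\le C\delta R^{1/2}\min\{1,R^2/i^2\}. \tag{4.4}$$

Consider $\mathbb EZ_0=\sum_{i,j}\pi_iU_{(i,0)}(j,k)\beta_j$. Since $\pi_i\le C\varepsilon$, the terms with $i>LR$ contribute at most $C\varepsilon\delta R^{3/2}/L$. By Proposition 3.3, those with $i\le LR$ and $j>L$ contribute at most $C\varepsilon\delta R^{3/2}L\sum_{j>L}j^{7/4}(3/4)^j$. For the remaining terms, $\pi_i/\varepsilon\to\tau$ uniformly by Lemma 2.1, and (3.10) and Lemma 4.2 apply. The terms of $H_R$ with index above $LR$ sum to at most $CR^{3/2}/L$. Letting $n\to\infty$ and then $L\to\infty$, we obtain

$$\frac{\mathbb EZ_0}{\varepsilon\delta H_R}\to\tau\sum_j\sigma(j,k)B_j(v,\gamma).$$

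*Step 3: the fluctuations.* By Lemma 2.2 and (4.4), the average of the $\bar Z(J_l)$ differs from $\mathbb EZ_0$ by $O_P(n^{-1/2}\delta R^{3/2})=o_P(\varepsilon\delta R^{3/2})$.

Under $\mathbb E_Q$, the variable $Z_0$ is a sum of martingale differences bounded by $\omega_{0,i}(k)$. Moreover $\sum_i\omega_{0,i}(k)^2=\mathbb E[\mathcal N\mid X_1,\dots,X_t]$, where $\mathcal N$ counts the visits of chain (c) to $(k,k)$ before time $t$. The inequalities of Burkholder and Jensen, the Markov property and Proposition 3.3 give

$$\mathbb E_QZ_0^4\le C\,\mathbb E\mathcal N^2\le C\big(\sup_y\mathbb E_y\mathcal N\big)^2\le CR.$$

By Cauchy–Schwarz and Theorem 3.6,

$$\mathbb E[Z_0^2\mid J_0=i]=\mathbb E_Q[L_{i,t}Z_0^2]\le CR^{1/2}.$$

The variables $Z_l-\bar Z(J_l)$ are centred and uncorrelated at lags of at least $t$. Their average therefore has variance at most $CR^{5/2}/n$, which is $o(\varepsilon^2\delta^2R^3)$ by (4.1). Since $H_R\asymp R^{3/2}$, the second component of $\hat\Psi$ converges as well. ∎

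### 4.3 Lower bounds and the value of the marks

The *overlap* of two probability laws is $\int\min(dP,dP')$, that is, one minus their total variation distance.

**Theorem 4.4.** *Let $\varepsilon,\delta$ be below a small absolute constant. For every $n$, the laws of the data under the two queues of Example 1 have overlap at least*

$$c\exp(-Cn\varepsilon^2)\ \text{ in scheme (M)},\qquad c\exp(-Cn/n^*)\ \text{ in scheme (U)}.$$

*For any estimator of $\tau$, $\pi(1-\varepsilon)$ or $w(\varepsilon)$, under one of the two queues an error of at least $1/20$ has probability at least half of the respective bound.*

*Proof.* The marked data are a function of three independent objects: $N_0$, the next $n$ service times, and the arrival process after $T_0$. By Lemma 2.1, both queues have $\pi_j\ge c\varepsilon$ for $j\le1/\varepsilon$. Since $|\partial_\rho\log f_\rho(x)|\le C(1+x)$, the two service densities have Hellinger affinity at least $1-C\varepsilon^2$. The total affinity is thus at least $c(1-C\varepsilon^2)^n$, and the overlap is at least half its square. This proves the bound for (M).

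Let $c_1$ be a small constant. If $\delta\ge c_1\varepsilon^{1/4}$, then $n^*\le C\varepsilon^{-2}$, and the bound for (U) follows from that for (M). Otherwise take

$$R=\lfloor c_1/\varepsilon\rfloor,\qquad\ell=\lfloor c_2\delta^{-2}\varepsilon^{-3/2}\rfloor,$$

so that $n^*\le C\ell$. If first $c_1$ and then $c_2$ are small enough, Theorem 3.6 applies. It shows that for every $j$, the law of $(X_1,\dots,X_\ell)$ given $J_0=j$ is within $1/8$ of $Q^{\otimes\ell}$ in total variation. By (3.2), $Q^{\otimes\ell}$ is within $C\sqrt\ell\,\varepsilon\delta\le C\varepsilon^{1/4}\le1/8$ of $d^{\otimes\ell}$. The density $d$ is the same for both queues.

Enlarge the sample to $\lceil n/\ell\rceil$ blocks of length $\ell$, which can only reduce the overlap. Given the earlier blocks of the reversed sequence, the law of the next block is a mixture of the laws just considered. Its versions under the two queues therefore have overlap at least $1/2$, whatever the earlier values. A minimum of two products is at least the product of the minima, so the total overlap is at least $2^{-\lceil n/\ell\rceil}$.

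Finally, by Lemma 2.1 each of the three targets differs between the two queues by more than $1/10$. The two error probabilities therefore sum to at least the overlap. ∎

**Theorem 4.5.** *Let $\varepsilon_n,\delta_n\to0$. Consider any of the following targets: the number $\tau$; the function $\pi$ in the supremum norm on $[0,1]$; the function $w$ in the supremum norm on $[0,\infty)$. Estimators whose error tends to zero in probability, uniformly over $\mathcal C(\varepsilon_n,\delta_n)$, exist*

1. *from the marked departure process if and only if $n\varepsilon_n^2\to\infty$;*
2. *from the departure times alone if and only if $n\varepsilon_n^2\to\infty$ and $n\delta_n^2\varepsilon_n^{3/2}\to\infty$.*

*The conditions are the same whether or not $\lambda$ is known.*

*Proof.* If the condition fails, the corresponding bound of Theorem 4.4 stays away from zero along a subsequence. Both queues there have $\lambda=1$. This proves necessity.

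For sufficiency in (M), the variables $A_i=N_i-(N_{i-1}-1)^+$ are observed, and their average estimates $\rho$ with variance at most $C/n=o(\varepsilon^2)$. In (U), use Theorem 4.3. In both cases we obtain a uniformly consistent $\hat\tau\in[1,2]$, and $\hat\lambda/\lambda\to1$ uniformly in probability by (3.3). By Lemma 2.1, the estimators

$$\hat\pi(z)=\frac{\hat\tau\varepsilon}{\hat\tau\varepsilon+1-z},\qquad\hat w(s)=\frac{\hat\tau\varepsilon}{\hat\tau\varepsilon+s/\hat\lambda}$$

are then uniformly consistent, the latter in the original time unit. ∎

**Remark 1.** Discarding the marks multiplies the required number of departures by a factor of order $1+\varepsilon^{1/2}/\delta^2$. No choice of prior avoids this loss, since a posterior that concentrates at $\tau$ uniformly over the class has a uniformly consistent median.

**Remark 2.** The estimator uses the class parameters $\varepsilon$, $\delta$ and $\kappa$. We have determined the threshold for uniform consistency in the joint limit $\varepsilon,\delta\to0$. We make no claim about adaptation to these parameters or about the optimal rate above the threshold.
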